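# A simulation-based algorithm for globally optimal price paths under smooth uncertain demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the choice of an $N$-stage price path, over a fixed horizon, for a product whose sales follow a discretized stochastic differential equation (SDE) with unknown coefficients. The convergence theorem of Chakravarty, Padakandla and Bhatnagar (2014) for this problem gives only a neighborhood of the stationary points, and no rate. We give a smoothed functional algorithm that observes only the total cost of each simulation. It converges almost surely to the set of globally optimal paths if the objective has bounded second derivatives and the simulated cost has bounded variance. Suppose that the coefficients and all their derivatives are bounded, the drift is affine in price, and the expected sales rate is uniformly decreasing in price. Then the expected optimality gap after $n$ simulations is $O(n^{-1/2+\delta})$ for every $\delta>0$, with a constant independent of $N$. If, in addition, the noise is additive and the coefficients are Gevrey, $n^\delta$ can be replaced by a power of $\log n$. A truncated Bass model shows that no algorithm can beat $n^{-1/2}$ in the worst case.

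*Keywords:* optimal pricing; Bass model; simulation optimization; smoothed functional estimates; global optimization; minimax rate

## 1. Introduction

The price of a new product affects both present revenue and future profit. Early sales create word of mouth, use up the market and lower the unit cost of production. These effects make the pricing problem nonconvex. For instance, a small launch may lose money although a large one would pay.

Chakravarty et al. (2014) model sales by an SDE, divide the horizon into $N$ stages, and tune the $N$ prices by a two-timescale smoothed functional algorithm. Their main result (Theorem 2) states that, for a small enough smoothing parameter, the iterates converge almost surely to an $\epsilon$-neighborhood of the stationary set. (The printed statement has the feasible set in place of the stationary set, but the intended meaning is clear from the preceding text.) This leaves open whether an optimal path can be found, how many simulations are needed, and how that number grows with $N$. The last question matters because $N$ is a discretization parameter, equal to 400 in their experiments.

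We answer these questions with a new smoothed functional algorithm. Let $J^*$ be the least expected cost over all feasible price paths, and let $\hat p_n$ be the output after at most $n$ simulations.

- Under the differentiability assumption of Chakravarty et al. and a variance bound, $\hat p_n$ converges almost surely to the set of global minimizers along $n=2,4,8,\dots$.
- For smooth bounded coefficients and uniformly price-sensitive demand, $E[J(\hat p_n)]-J^*\le C_\delta n^{-1/2+\delta}$ for every $\delta>0$, with $C_\delta$ independent of $N$. A tuned version uses polynomially many operations in $n$. With additive noise and Gevrey coefficients, the bound becomes $n^{-1/2}$ times a power of $\log n$.
- In a truncated Bass model satisfying all these assumptions, the stationary set contains a strict local minimizer whose gap does not vanish with $N$. In the same family, every algorithm has worst-case gap of order at least $n^{-1/2}$.

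The second statement is the principal one. To our knowledge, it is the first global guarantee for this problem from noisy cost observations that is uniform in $N$, and its exponent is optimal.

Section 2 reviews earlier work. Section 3 formulates the problem and Section 4 describes the algorithm. Section 5 contains the convergence analysis, Section 6 the lower bound, and Section 7 our conclusions. The Appendix gives a sufficient condition for price sensitivity.

## 2. The Bass model and earlier work

### 2.1. Optimal pricing

In the model of Bass (1969), cumulative sales $x$ grow at rate
$$f(x)=(M-x)(q_0+q_1x/M),$$
where $M$ is the market potential and $q_0,q_1>0$ measure innovation and imitation. Following Raman and Chatterjee (1995), Chakravarty et al. study
$$dX(t)=f(X(t))(1-\gamma p(t))\,dt+\sigma(X(t))\,dW(t),\qquad \gamma>0. \tag{1}$$

Bouhmady et al. (2026) show that every extremal is globally optimal in a deterministic Bass model with exponential price response and a constant unit cost below the price floor. Section 6 shows that stationarity does not imply optimality for (1) with cost learning. Agrawal et al. (2021) treat a different question, that of learning the Bass parameters within one selling season.

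### 2.2. Optimization from simulations

Kartikey and Bhatnagar (2026) give finite-time bounds for multi-timescale smoothed functional algorithms. These bounds concern the squared gradient norm, and so certify stationarity.

General guarantees on the optimality gap depend on the dimension. For functions of smoothness $\alpha$ in $N$ variables, the worst-case rate is $n^{-\alpha/(2\alpha+N)}$ up to logarithms (Wang et al., 2019). Even strongly convex quadratics force an error of order $\min(1,N^2/n)$ (Shamir, 2013). Thus global convergence for a fixed $N$ is available from general methods, but uniformity in $N$ must come from the structure of the problem. Houska and Chachuat (2019) obtain dimension-independent run times for global optimization in Hilbert space, for a known functional and without noise.

### 2.3. Borrowed techniques

Searching over a few nonconvex directions while solving convex problems in the others appears in Vavasis (1992). It is related to the finite-dimensional reduction of Amann and Zehnder (1980). Higher-order differences in stochastic approximation are due to Fabian (1967). Reusing simulations through likelihood ratios is standard (Rubinstein and Shapiro, 1993). Pinneri et al. (2020) use time-correlated perturbations in trajectory optimization. Our robust mean is that of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

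We prove that the number of nonconvex directions of the pricing objective is bounded uniformly in $N$. We then show that a multiscale perturbation lets the convex subproblems share their simulations. This sharing removes the number of nonconvex directions from the exponent of the rate.

## 3. Problem formulation

Take the horizon as the unit of time and put $h=1/N$. We allow a state in $\mathbb R^d$ whose first coordinate $X^{(1)}$ is cumulative sales:
$$X_{j+1}=X_j+h\,b(X_j,p_j)+\sqrt h\,s(X_j)\xi_{j+1},\qquad b(x,p)=b_0(x)-p\,b_1(x). \tag{2}$$
Here $X_0=x_0$, $s$ is matrix valued, and the $\xi_j$ are i.i.d. with mean zero. The Euler–Milstein scheme for (1) is the case
$$d=1,\quad b_0=f,\quad b_1=\gamma f,\quad s=(\sigma,\ \sigma\sigma'/2),\quad \xi_j=\big(Z_j,\ \sqrt h(Z_j^2-1)\big)^\top,$$
with $Z_j$ standard normal.

A simulation with price vector $p=(p_0,\dots,p_{N-1})$ uses fresh noise and returns only
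$$S(p)=\sum_{j=0}^{N-1}(c(X_j)-p_j)\big(X^{(1)}_{j+1}-X^{(1)}_j\big),$$
where $c$ is the unit cost. The objective is
$$J(p)=E\,S(p)=h\sum_{j=0}^{N-1}E\,\ell(X_j,p_j),\qquad \ell=(c-p)b^{(1)}=\ell_0+p\ell_1+p^2\ell_2, \tag{3}$$
where $\ell_2=b_1^{(1)}$. We seek $J^*=\min_{\mathcal C}J$, where $\mathcal C=[A,B]^N$ and $0<A<B$.

Equation (11) of Chakravarty et al. pairs $p_j$ with the preceding increment of $X$. We use the forward increment, which discretizes their Itô integral. Theorem 2(a) below holds for either convention.

Perturbed prices may leave $[A,B]$. Fix any compact interval $I$ containing $[A,B]$ in its interior. Call a function $\phi$ *Gevrey* if $\sup\|D^r\phi\|\le C^{r+1}(r!)^2$ for some $C$ and all $r\ge0$. This class contains cutoff functions, so we can fix a Gevrey map $\chi:\mathbb R\to I$ that is the identity on $[A,B]$. A request for $p\in\mathbb R^N$ is simulated at the prices $\chi(p_j)$. This extends $S$ and $J$ from $\mathcal C$ to $\mathbb R^N$ without changing the derivatives of $J$ on $\mathcal C$.

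We use the inner product $\langle u,v\rangle=h\sum_ju_jv_j$ and its norm $\|\cdot\|$. Gradients and Hessians refer to this inner product, so $(\nabla J)_j=h^{-1}\partial_jJ$. The projection $\Gamma$ onto $\mathcal C$ clips each coordinate to $[A,B]$.

## 4. A multiscale smoothed functional algorithm with shared simulations

The algorithm runs many projected gradient recursions, each drawn toward a different coarse price path. An inner loop estimates gradients and an outer loop updates prices. Only a few of the recursions call the simulator.

### 4.1. Gradient estimation

For $l\ge0$, cut $\{0,\dots,N-1\}$ at the points $\lfloor iN/2^l\rfloor$ and discard empty blocks. These partitions are nested. A block of level $l$ has at least $N/2^{l+1}$ elements, and any two of its elements differ by less than $N/2^l$. Let $V_l$ be the space of vectors that are constant on these blocks. Let $P_l$ be the orthogonal projection onto $V_l$, with $P_{-1}=0$.

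Fix $L\ge1$ and put $m=2^L$. On $V_L$ define
$$Q=\sum_{l=0}^L2^l(P_l-P_{l-1}),\qquad |v|_Q^2=\langle v,Qv\rangle\le m\|v\|^2 .$$
The perturbation $\eta$ is a centered Gaussian vector in $V_L$ with covariance operator $Q^{-1}$.

Fix an integer $k\ge1$ and $\beta\in(0,1]$. For $1\le|i|\le k$, put
$$a_i=(-1)^{i-1}\binom{2k}{k+i}\Big/\binom{2k}{k}.$$
Then $|a_i|\le1$. Moreover, $\sum_ia_ig(i)=g(0)$ for every polynomial $g$ of degree less than $2k$, since its $2k$th difference vanishes.

Suppose that we have simulated $S_i=S(y+i\beta\eta)$ for $1\le|i|\le k$, where $y\in V_L$. At any point $u=y+v\in V_L$, we estimate the value and the gradient by
$$\mathsf J=\sum_ia_iW_iS_i,\qquad \mathsf Y=\sum_i\frac{a_iW_iS_i}{i\beta}\,Q\Big(\eta-\frac v{i\beta}\Big), \tag{4}$$
where
$$W_i=\exp\Big(\frac{\langle v,Q\eta\rangle}{i\beta}-\frac{|v|_Q^2}{2i^2\beta^2}\Big).$$
For $k=1$ and $v=0$, $\mathsf Y$ is the two-sided smoothed functional estimate of Bhatnagar (2007), with a correlated perturbation.

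Independent copies of (4) are combined by a *robust mean*. We split the copies into equal groups and average within each group. We then return the group average that is the center of the smallest ball containing more than half of the group averages.

### 4.2. The algorithm procedure

**Algorithm 1.**

*Input:* integers $l_0\ge0$, $\lambda,D,k\ge1$ and $L\ge\max(l_0,1)$, and $\beta\in(0,1]$.

1. Put $P=P_{l_0}$, $K=2^{l_0}$, $t_*=D^2L$ and $R=\lceil Dk^2m^4\beta^{-2}\rceil$. Let $\bar m$ be the smaller of $m$ and the least power of two that is at least $\beta^{-2}$.
2. Let $\mathcal Z_m$ be the set of vectors in $V_{l_0}$ with entries in $A+(B-A)\{0,1/m,\dots,1\}$. For $z\in\mathcal Z_m$, let $\bar z$ be its rounding down to $\mathcal Z_{\bar m}\subset\mathcal Z_m$. Set $u_0(z)=(A,\dots,A)$.
3. For $t=0,\dots,t_*$:
   - For each $z'\in\mathcal Z_{\bar m}$, draw $DL$ groups of $R$ independent perturbations. For each perturbation, run the $2k$ simulations around $y=u_t(z')$.
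   - For each $z\in\mathcal Z_m$, evaluate (4) at $u=u_t(z)$, using the simulations of $\bar z$. Call the robust means $\hat J_t(z)$ and $Y_t(z)$.
   - For each $z\in\mathcal Z_m$, set
   $$u_{t+1}(z)=\Gamma\Big(u_t(z)-D^{-1}\big[Y_t(z)+\lambda(Pu_t(z)-z)\big]\Big).$$
4. Return $u_{t_*}(z)$ for a $z$ that minimizes $\hat J_{t_*}(z)$.

Suitable inputs depend on bounds for the model. The next procedure removes the need to know them. A *tuning* consists of $(l_0,\lambda,D)$ and one of the following schedules:

- a fixed $k$, and $\beta=m^{-\nu}$ for a fixed rational $\nu>0$;
- $k=L$ and $\beta=L^{-4}$.

To run a tuning with a given budget, use the largest $L$ whose simulations fit the budget, and return $(A,\dots,A)$ if there is none. Fix an enumeration of the countably many tunings.

**Algorithm 2.** Given $n\ge2$, put $n_1=\lfloor\log_2n\rfloor$ and $n_2=\lfloor n/(2n_1)\rfloor$. Run each of the first $n_1$ tunings with budget $n_2$. Simulate each output $n_2$ more times. Return as $\hat p_n$ an output with the least average cost.

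## 5. Convergence analysis

We first derive four properties of $J$ from the model. We then analyze the inner loop and the outer loop, and finally combine them. Different conclusions use different subsets of the following assumptions.

**Assumption 1.** *For the given $N$, the objective (3) is twice differentiable on $I^N$ with bounded second derivatives, and $E\,S(p)^2$ is bounded there.*

**Assumption 2.** *The functions $b_0,b_1,s,c$ and their derivatives of every order are bounded. Each moment of $\xi_1$ is bounded uniformly in $N$.*

**Assumption 3.** *There are $\mu>0$ and $N_0$ such that $E\,\ell_2(X_j)\ge\mu$ for all $N\ge N_0$, $j<N$ and $p\in\mathcal C$.*

**Assumption 4.** *The matrix $s$ is constant, and $b_0,b_1,c$ are Gevrey.*

The differentiability in Assumption 1 is Assumption 2 of Chakravarty et al. They do not list the moment bound, but their Lemma 2 uses stronger ones.

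Assumption 3 says that raising the current price lowers the expected sales rate. The Appendix shows that it holds for (1), with smooth bounded coefficients, whenever $f(x_0)>0$ and $f(X(t))$ stays nonnegative. Assumption 4 is used only to replace $n^\delta$ by logarithms. We assume neither convexity nor uniqueness of the optimum, and the noise may be degenerate.

The analysis of the algorithm uses only the following conditions, with constants $\mu,\Lambda,M_k>0$.

**(C1)** $E\,S(p)^2\le\Lambda^2$ for all $p\in\mathbb R^N$.

**(C2)** $|D^rJ(p)[v_1,\dots,v_r]|\le M_k\prod_i\|v_i\|_\infty$ on $\mathbb R^N$, for $r=k$ and $r=k+1$.

**(C3)** On $\mathcal C$, $\|\nabla^2J\|\le\Lambda$ and $\nabla^2J+\lambda P_{l_0}\succeq\mu\,\mathrm{Id}$.

**(C4)** For each $p\in\mathcal C$ there are vectors $F,G$ such that
$$(\nabla J(p))_j=F_jp_j+G_j,\qquad \mu\le F_j\le\Lambda,\qquad |F_{j+1}-F_j|+|G_{j+1}-G_j|\le\Lambda h .$$

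These conditions persist when $\mu$ is lowered or $\Lambda,\lambda,l_0$ are raised.

**Lemma 1.** *Under Assumption 1, (C1)–(C4) hold for $k=1$, with constants that may depend on $N$. If the objective is $C^\infty$ on $I^N$, they hold for every $k$.*

*Proof.* (C1) is assumed, and (C2) follows from the chain rule. Choose $2^{l_0}\ge N$, so that $P_{l_0}=\mathrm{Id}$. Take $\mu=1$, $F_j=1$ and $G=\nabla J(p)-p$. Then (C3) and (C4) hold for large $\Lambda$ and $\lambda\ge\Lambda+1$. □

In the next three lemmas, no constant depends on $N$. Let $\|\phi\|_{(r)}$ be the $C^r$ norm on $\mathbb R^d$. For a scalar price $p\in I$, define
$$T_p\phi(x)=E\,\phi\big(x+hb(x,p)+\sqrt h\,s(x)\xi_1\big),\qquad \mathcal B\phi=-b_1\cdot\nabla_x\phi .$$

**Lemma 2.** *Under Assumption 2, the following hold for every $r\ge0$.*

*(i) Any product of at most $N$ operators $T_{p_j}$ has norm at most $C_r$ on $C^r$.*

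*(ii) $\|\partial_p^iT_p\phi\|_{(r)}\le C_{r,i}\,h^i\|\phi\|_{(r+i)}$.*

*(iii) $\|T_p\phi-\phi\|_{(r)}\le C_rh\|\phi\|_{(r+2)}$ and $\|\partial_pT_p\phi-h\mathcal B\phi\|_{(r)}\le C_rh^2\|\phi\|_{(r+3)}$.*

*Proof.* (i) Such a product maps $\phi$ to $x\mapsto E\phi(X_j^x)$, where $X^x$ solves (2) from $x$. Any partial derivative $Y_j$ of $X^x_j$ in $x$, of positive order, satisfies
$$Y_{j+1}=Y_j+h\alpha_j+\sqrt h\,\alpha'_j\xi_{j+1}.$$
Here $\alpha_j,\alpha_j'$ are determined by $\xi_1,\dots,\xi_j$. They are bounded by $C|Y_j|$ plus a polynomial in the norms of the derivatives of lower positive order.

Expand $|Y_{j+1}|^q$ for even $q$. The term of order $\sqrt h$ has mean zero. Young's inequality and induction on the order of the derivative give
$$E|Y_{j+1}|^q\le(1+Ch)E|Y_j|^q+Ch.$$
All these moments are therefore bounded for $j\le N$, and the chain rule gives (i).

(ii) Write $\Delta=hb(x,p)+\sqrt h\,s(x)\xi_1$. Since $b$ is affine in $p$,
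$$\partial_p^iT_p\phi(x)=(-h)^iE\,D^i\phi(x+\Delta)[b_1(x),\dots,b_1(x)].$$
Differentiate this $r$ times in $x$.

(iii) Taylor's formula gives
$$T_p\phi-\phi=h\,b\cdot\nabla_x\phi+E\int_0^1(1-\tau)D^2\phi(x+\tau\Delta)[\Delta,\Delta]\,d\tau .$$
Differentiating in $x$ gives the first bound. The second follows from the first, because $\partial_pT_p\phi=-h\,b_1\cdot T_p\nabla_x\phi$. □

Write $T_j=T_{p_j}$, with primes for derivatives in $p_j$. Put
$$\pi_j\phi=T_0\cdots T_{j-1}\phi(x_0)=E\phi(X_j).$$

**Lemma 3.** *Under Assumption 2, (C1) and (C2) hold for every $k$, uniformly in $N$. If Assumption 4 also holds, one may take $M_k=(Ck^2)^k$.*

*Proof.* The cost $S$ is the bounded sum $h\sum_j\ell(X_j,p_j)$ plus a martingale with $N$ increments of variance $O(h)$. This gives (C1).

Consider a partial derivative of order $r$ of $J=h\sum_j\pi_j\ell(\cdot,p_j)$. Suppose that it involves $q$ distinct indices, the largest being $j_0$. Summands with $j<j_0$ vanish. By Lemma 2(i) and (ii), the summand $j_0$ is $O(h^q)$ and each later summand is $O(h^{q+1})$. Hence
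$$|\partial_{j_1}\cdots\partial_{j_r}J|\le C_rh^{\#\{j_1,\dots,j_r\}}. \tag{5}$$
Coordinatewise composition with $\chi$ preserves this bound. At most $r^rN^q$ index tuples have $q$ distinct entries, so summing (5) gives (C2).

Now let Assumption 4 hold. Fix $p$, a vector $v$ with $\|v\|_\infty\le1$, an order $r\ge1$, and the noise sequence. Let $X_j+\Delta_j(\tau)$ be the path under the prices $\chi(p_j+\tau v_j)$, where $\Delta_j(0)=0$. Let $g(\tau)$ be the value of $h\sum_j\ell$ along this path, so that $J(p+\tau v)=Eg(\tau)$. Since $s$ is constant,
$$\Delta_{j+1}=\Delta_j+h\big[b(X_j+\Delta_j,\chi(p_j+\tau v_j))-b(X_j,\chi(p_j))\big].$$

At stage $j$, replace $b_0,b_1,c$ by their Taylor polynomials of degree $r$ at $X_j$. Replace $\chi$ by its Taylor polynomial of degree $r$ at $p_j$. This makes $g$ a polynomial and leaves $g^{(r)}(0)$ unchanged.

The Taylor coefficients of order $i$ are at most $C^{i+1}i!$, and $i!\le i\,r^{i-1}$ for $1\le i\le r$. So these Taylor polynomials and their first derivatives are bounded by $C$ on complex balls of radius $\varepsilon/r$, with $C,\varepsilon$ independent of $r$. For a sufficiently small $\varepsilon'$, induction on $j$ and Grönwall's inequality give $|\Delta_j|\le C|\tau|$ for complex $|\tau|\le\varepsilon'/r$. Thus $|g|\le C$ on that disc, and Cauchy's estimate gives
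$$|g^{(r)}(0)|\le C\,r!\,(r/\varepsilon')^r\le(Cr^2)^r.$$
This bound is uniform in $p$ and in the noise, so it passes to $J$. Polarization costs a factor of at most $r^r/r!\le e^r$. Take $r=k,k+1$ and enlarge $C$. □

The next lemma shows that a penalty of bounded rank makes $J$ strongly convex, however large $N$ is.

**Lemma 4.** *Under Assumptions 2 and 3, (C3) and (C4) hold with $\mu,\Lambda,\lambda,l_0$ independent of $N$.*

*Proof.* The finitely many $N<N_0$ are covered by (5) and the construction in Lemma 1. Let $N\ge N_0$ and $p\in\mathcal C$.

Define $U_N=0$ and $U_j=h\ell(\cdot,p_j)+T_jU_{j+1}$. Lemma 2 gives
$$\|U_j\|_{(r)}\le C_r,\qquad\|U_{j+1}-U_j\|_{(r)}\le C_rh,\qquad|\pi_{j+1}\phi-\pi_j\phi|\le Ch\|\phi\|_{(2)}. \tag{6}$$
Differentiating (3),
$$(\nabla J)_j=\pi_j\psi_j,\qquad\psi_j=\ell_1+2p_j\ell_2+h^{-1}T_j'U_{j+1},\qquad\|\psi_j\|_{(r)}\le C_r.$$
Put $F_j=2\pi_j\ell_2\ge2\mu$ and
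$$G_j=\pi_j(\ell_1+h^{-1}T'_jU_{j+1})=\pi_j(\ell_1+\mathcal BU_{j+1})+O(h).$$
Then (C4) follows from (6).

The diagonal second derivatives are
$$\partial_j^2J=hF_j+\pi_jT_j''U_{j+1}=hF_j+O(h^2).$$
For $i<j$, put $\phi_i=T_{i+1}\cdots T_{j-1}\psi_j$. Then
$$\kappa_{ij}:=h^{-2}\partial_i\partial_jJ=h^{-1}\pi_iT_i'\phi_i=\pi_i\mathcal B\phi_i+O(h).$$
Thus $|\kappa_{ij}|\le C$, which gives $\|\nabla^2J\|\le C$. For $i+1<j$ we have $\phi_i=T_{i+1}\phi_{i+1}$. Lemma 2(iii) and (6) therefore give $|\kappa_{i+1,j}-\kappa_{ij}|\le Ch$.

Given $v$, let $\zeta=\max_i|h\sum_{i'\le i}v_{i'}|$. Summation by parts gives $|h\sum_{i<j}\kappa_{ij}v_i|\le C\zeta$. Also $h|v_j|\le2\zeta$, which controls the $O(h^2)$ diagonal terms. Since $h\sum_j|v_j|\le\|v\|$, we obtain
$$\langle v,\nabla^2J\,v\rangle\ge2\mu\|v\|^2-C_1\zeta\|v\|. \tag{7}$$

Let $e_i$ be the indicator vector of $\{0,\dots,i\}$. The vector $e_i-P_le_i$ is zero, or is supported on one block with at least two elements. Such a block has fewer than $2N/2^l$ elements, and the variance of $e_i$ on it is at most $1/4$. Hence $\|e_i-P_le_i\|\le2^{-l/2}$, and
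$$\zeta=\max_i|\langle e_i,v\rangle|\le\|P_lv\|+2^{-l/2}\|v\|.$$
Choose $l_0$ with $C_12^{-l_0/2}\le\mu/2$, and choose $\lambda\ge C_1^2/(2\mu)$. Then (7) and Young's inequality give (C3). □

We turn to the inner loop. Define
$$\varrho=2kM_k\big(9\beta(k+L)\big)^k .$$

**Lemma 5.** *Assume (C1) and (C2), and put $\omega=|v|_Q^2/\beta^2$. The estimates (4) satisfy*
$$|E\mathsf J-J(u)|\le\varrho,\qquad\|E\mathsf Y-P_L\nabla J(u)\|\le\sqrt{2m}\,\varrho,$$
$$E\mathsf J^2\le4k^2\Lambda^2e^{\omega},\qquad E\|\mathsf Y\|^2\le4k^2\Lambda^2e^{2\omega}m^2\beta^{-2}.$$

*Proof.* Let $\delta_j$ be $N$ times the $j$th coordinate vector, so that $\eta_j=\langle\delta_j,\eta\rangle$. The lower bound on block sizes gives $\|P_l\delta_j\|^2\le2^{l+1}$. Therefore
$$\operatorname{Var}\eta_j\le\sum_{l=0}^L2^{-l}\|P_l\delta_j\|^2\le2(L+1).$$
The vector $\eta$ has at most $m$ distinct coordinates, and a standard normal variable has $L^q$ norm at most $\sqrt q$. Taking $q=k+L$ gives
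$$(E\|\eta\|_\infty^k)^{1/k}\le m^{1/q}\sqrt{2(L+1)q}\le3(k+L). \tag{8}$$

The weight $W_i$ is the density of $N(v/(i\beta),Q^{-1})$ with respect to $N(0,Q^{-1})$. A change of measure and Gaussian integration by parts give
$$E\mathsf J=\sum_ia_iEJ(u+i\beta\eta),\qquad E\mathsf Y=\sum_ia_iE\,P_L\nabla J(u+i\beta\eta).$$
Expand $\tau\mapsto J(u+\tau\beta\eta)$ to degree $k-1$. The weights $a_i$ map the Taylor polynomial to $J(u)$. Each of the $2k$ remainders is at most
$$M_k(k\beta\|\eta\|_\infty)^k/k!\le M_k(e\beta\|\eta\|_\infty)^k.$$
Together with (8), this proves the first bound. For the second, apply the same argument to $\langle\nabla J(\cdot),w\rangle$, where $w\in V_L$ and $\|w\|=1$. Such a vector has $\|w\|_\infty\le\sqrt{2m}$.

Finally, $W_i^2$ is at most $e^\omega$ times the density of $N(2v/(i\beta),Q^{-1})$ with respect to $N(0,Q^{-1})$. Under this shifted law,
$$E\Big\|Q\Big(\eta-\frac v{i\beta}\Big)\Big\|^2=\operatorname{tr}Q+\frac{\|Qv\|^2}{i^2\beta^2}\le m^2+m\omega\le m^2e^\omega .$$
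The moment bounds follow from $E[S_i^2\mid\eta]\le\Lambda^2$ and Minkowski's inequality. □

We recall the known guarantee for the robust mean, with its short proof.

**Lemma 6.** *Take $g$ groups of $R$ i.i.d. random vectors with second moment at most $\Sigma$. With probability at least $1-e^{-g/8}$, their robust mean is within $6\sqrt{\Sigma/R}$ of their expectation.*

*Proof.* Call a group average good if it is within $\rho=2\sqrt{\Sigma/R}$ of the expectation. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-g/8}$. In that case the selected ball has radius at most $2\rho$ and contains a good average. □

Next we study the outer loop without noise. Put
$$H_z(u)=J(u)+\tfrac\lambda2\|Pu-z\|^2,\qquad \mathcal U_z(u)=\Gamma\big(u-D^{-1}P_L\nabla H_z(u)\big).$$
Let $\bar u_t(z)$ be the $t$th iterate of $\mathcal U_z$ from $(A,\dots,A)$. Let $u^\circ(z)$ minimize $H_z$ over $\mathcal C\cap V_L$.

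**Lemma 7.** *Assume (C3), (C4) and $D\ge\Lambda+\lambda$. The following hold, with $C$ depending only on $\mu,\Lambda,\lambda,l_0,A,B$.*

*(i) $\mathcal U_z$ is a contraction of $\mathcal C\cap V_L$, with factor $1-\mu/D$ and fixed point $u^\circ(z)$.*

*(ii) $|\bar u_t(z)-\bar u_t(\bar z)|_Q^2\le C/\bar m$ for all $t$ and all $z\in\mathcal Z_m$.*

*(iii) Some $z^*\in\mathcal Z_m$ satisfies $H_{z^*}(u^\circ(z^*))\le J^*+Cm^{-2}$.*

*Proof.* (i) By (C3), the Hessian of $H_z$ restricted to $V_L$ has spectrum in $[\mu,D]$. The map $\Gamma$ is nonexpansive and preserves $V_L$. This gives the contraction. The fixed point equation is the optimality condition for $u^\circ(z)$.

(ii) Let $\operatorname{osc}_l(u)$ be the largest difference between two coordinates of $u$ in a common block of level $l$. Put
$$[u]=\max_{l\ge l_0}2^l\operatorname{osc}_l(u),\qquad\text{so that}\qquad\|u-P_lu\|\le2^{-l}[u]\quad(l\ge l_0).$$
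The vectors $F,G$ in (C4) satisfy $[F],[G]\le\Lambda$, and so do $P_LF$ and $P_LG$. For $u\in\mathcal C\cap V_L$,
$$(P_L\nabla J(u))_j=(P_LF)_ju_j+(P_LG)_j,\qquad\mu\le(P_LF)_j\le\Lambda.$$
The vector $Pu-z$ is constant on blocks of level $l\ge l_0$, and clipping does not increase differences. Comparing two coordinates in a common block gives
$$[\mathcal U_z(u)]\le(1-\mu/D)[u]+(B+1)\Lambda/D. \tag{9}$$
Hence $[\bar u_t(z)]\le\Lambda_1:=(B+1)\Lambda/\mu$ for all $t$ and $z$.

Let $v=\bar u_t(z)-\bar u_t(\bar z)$. Then $[v]\le2\Lambda_1$. Since $\|\mathcal U_z(u)-\mathcal U_{\bar z}(u)\|\le(\lambda/D)\|z-\bar z\|$, part (i) gives
$$\|v\|\le(\lambda/\mu)\|z-\bar z\|\le C/\bar m.$$
Splitting $Q$ at level $\bar l=\max(l_0,\log_2\bar m)$, we find
$$|v|_Q^2\le2^{\bar l}\|v\|^2+\sum_{l>\bar l}2^l\|v-P_{l-1}v\|^2\le K\bar m\|v\|^2+16\Lambda_1^2\,2^{-\bar l}\le C/\bar m .$$

(iii) A global minimizer $p^*$ satisfies $p^*=\Gamma(p^*-D^{-1}\nabla J(p^*))$. The computation behind (9), without $P_L$ and the penalty, gives $[p^*]\le\Lambda_1$. By (C4), $[\nabla J(p^*)]\le C$ as well. By orthogonality,
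$$J(P_Lp^*)-J^*\le-\big\langle(\mathrm{Id}-P_L)\nabla J(p^*),(\mathrm{Id}-P_L)p^*\big\rangle+\tfrac\Lambda2\|p^*-P_Lp^*\|^2\le Cm^{-2}.$$
Choose $z^*\in\mathcal Z_m$ within $(B-A)/m$ of $Pp^*$. Since $P_Lp^*\in\mathcal C\cap V_L$ and $PP_L=P$,
$$H_{z^*}(u^\circ(z^*))\le H_{z^*}(P_Lp^*)\le J^*+Cm^{-2}.\qquad\square$$

Part (ii) keeps the likelihood ratios in (4) under control. We now combine the two loops.

**Theorem 1.** *Assume (C1)–(C4). There is $D_0$, depending only on $\mu,\Lambda,\lambda,l_0,A,B$, with the following property. If $D\ge D_0$ and $\varrho\le m^{-2}$, the output $\hat p$ of Algorithm 1 satisfies*
$$E\,J(\hat p)-J^*\le Cm^{-2}.$$
*The number of simulations is at most*
$$C\,L^2k^3m^4\beta^{-2K-2}. \tag{10}$$
*The constant $C$ depends only on $D$ and the quantities just listed.*

*Proof.* The algorithm uses at most $(t_*+1)(\bar m+1)^K\cdot DLR\cdot2k$ simulations. Since $\bar m\le2\beta^{-2}$, this gives (10), whatever the value of $\varrho$.

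Call round $t$ *accurate* if, for every $z\in\mathcal Z_m$,
$$|\hat J_t(z)-J(u_t(z))|\le2m^{-2},\qquad\|Y_t(z)-P_L\nabla J(u_t(z))\|\le2m^{-1}.$$
Condition on a history in which all rounds before $t$ are accurate. Lemma 7(i) gives
$$\|u_t(z)-\bar u_t(z)\|\le2/(\mu m)\quad\text{for all }z. \tag{11}$$

Let $v=u_t(z)-u_t(\bar z)$. If $\bar m=m$, then $v=0$. Otherwise $1/m\le1/\bar m\le\beta^2$, and Lemma 7(ii) and (11) give
$$|v|_Q^2\le2C/\bar m+2m\big(4/(\mu m)\big)^2\le\omega_0\beta^2,$$
where $\omega_0$ does not depend on $D$.

The simulations of round $t$ are fresh, so Lemmas 5 and 6 apply conditionally. The two biases are at most $m^{-2}$ and $\sqrt{2m}\,m^{-2}\le m^{-1}$. If $\sqrt D\ge12\Lambda e^{\omega_0}$, the two sampling errors are at most $m^{-2}$ and $m^{-1}$, each except with probability $e^{-DL/8}$. A union bound over $z$ and over the first inaccurate round bounds the probability of any inaccurate round by
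$$2(D^2L+1)(m+1)^Ke^{-DL/8}.$$
For $D$ large in terms of $K$, this is at most $m^{-2}$ for every $L\ge1$.

Suppose now that all rounds are accurate. Write $H=H_{z^*}$, $u^\circ=u^\circ(z^*)$, $u=u_{t_*-1}(z^*)$ and $u^+=u_{t_*}(z^*)$. If $D\ge\max(2,2/\mu)$, then $(1-\mu/D)^{t_*-1}\le1/m$. By Lemma 7(i) and (11), both $u$ and $u^+$ are within $C/m$ of $u^\circ$.

We have $u^+=\Gamma(u-g/D)$ for some $g$ with $\|g-P_L\nabla H(u)\|\le2/m$. The projection inequality gives
$$\langle g,u^+-u^\circ\rangle\le D\langle u-u^+,u^+-u^\circ\rangle.$$
Since $H$ is convex on $\mathcal C$ and $u^+-u^\circ\in V_L$,
$$H(u^+)-H(u^\circ)\le\langle\nabla H(u^+),u^+-u^\circ\rangle\le\big(2D\|u-u^+\|+2/m\big)\|u^+-u^\circ\|\le Cm^{-2}.$$
By Lemma 7(iii), $J(u^+)\le H(u^+)\le J^*+Cm^{-2}$. Accuracy of the last round gives $J(\hat p)\le J(u^+)+4m^{-2}$.

On the exceptional event, which has probability at most $m^{-2}$, the gap is at most $2\Lambda$ by (C1). □

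Our main result follows.

**Theorem 2.** *Let $\hat p_n$ be the output of Algorithm 2, which uses at most $n$ simulations and no constants of the model.*

*(a) Under Assumption 1, almost surely along $n=2,4,8,\dots$,*
$$J(\hat p_n)\to J^*\qquad\text{and}\qquad\operatorname{dist}\big(\hat p_n,\operatorname{argmin}_{\mathcal C}J\big)\to0 .$$
*If the objective is also $C^\infty$ on $I^N$, then (12) holds with a constant that may depend on $N$.*

*(b) Under Assumptions 2 and 3, for every $\delta>0$ there is $C_\delta$ such that*
$$E\,J(\hat p_n)-J^*\le C_\delta\,n^{-1/2+\delta} \tag{12}$$
*for all $n\ge2$ and all $N\ge1$. A single tuning of Algorithm 1, chosen independently of $N$, also attains (12). Its number of arithmetic operations outside the simulator is bounded by a polynomial in $n$ that does not depend on $N$.*

*(c) Under Assumptions 2–4, there are $C$ and $K$ such that*
$$E\,J(\hat p_n)-J^*\le C\,n^{-1/2}(\log n)^{4K+7}$$
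*for all $n\ge2$ and all $N\ge1$.*

*The constants in (b) and (c) depend on the model only through the dimensions of $X_j$ and $\xi_j$ and the bounds in the assumptions.*

*Proof.* Take $l_0,\lambda$ from Lemma 1 in case (a), and from Lemma 4 in cases (b) and (c). Take $D\ge D_0$. We first consider one tuning with budget $n$. Since the gap is at most $2\Lambda$, it suffices to treat large $n$.

Use a schedule with fixed $k$ and $\beta=m^{-\nu}$, where $k\nu>2$. Then $\varrho\le m^{-2}$ for all large $L$. Level $L+1$ exceeds the budget, so (10) gives
$$n\le CL^2m^{4+\nu(2K+2)}.$$
Also $L\le\log_2n$. Theorem 1 therefore bounds the expected gap by
$$C\Big(\frac{\log^2n}{n}\Big)^{1/(2+\nu(K+1))}. \tag{13}$$

Under Assumption 1, take $k=1$ and $\nu=3$. Then (13) decays as a power of $n$. When (C2) holds for every $k$, first take $\nu$ small and then take $k>2/\nu$. This gives (12). In case (b), Lemmas 3 and 4 make all these choices and constants independent of $N$.

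The algorithm maintains at most $(m+1)^K$ vectors, each with at most $m\le n^{1/4}$ block values. Each vector uses at most $n$ samples in total. The operation count is thus polynomial in $n$, counting an exponential or a Gaussian draw as one operation.

For (c), use $k=L$ and $\beta=L^{-4}$. Lemma 3 gives $\varrho\le2L(C/L)^L\le m^{-2}$ for large $L$. Now (10) gives $n\le CL^{8K+13}m^4$, and Theorem 1 gives the stated rate.

Finally, consider Algorithm 2. For large $n$ it runs the chosen tuning, with budget $n_2$ of order $n/\log n$. The extra logarithm is absorbed in (12) by starting from a smaller $\delta$. In (c) it raises the exponent of $\log n$ from $4K+13/2$ to $4K+7$. By (C1), the expected largest error among the $n_1$ final averages is at most $\Lambda\sqrt{n_1/n_2}$. The final selection therefore adds only $O(n^{-1/2}\log n)$.

In case (a), the expected gaps are summable along powers of two, so the gaps tend to zero almost surely. Convergence to the set of minimizers follows from continuity of $J$ and compactness of $\mathcal C$. □

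**Remark 1.** The untruncated Bass polynomial with constant $\sigma$ and affine $c$, used in Sections 6.1 and 6.2 of Chakravarty et al., does not satisfy Assumption 2. There $J$ and $E\,S^2$ are polynomials in the prices. Part (a) gives global convergence at rate $n^{-1/2+\delta}$, but we do not claim uniformity in $N$ for that model.

## 6. A Bass model with cost learning

We now show that a guarantee of stationarity is strictly weaker than Theorem 2, and that the exponent $1/2$ cannot be improved.

Take $d=1$, $x_0=0$ and $[A,B]=[1/2,1]$. Fix Gevrey functions $f,c$ such that $1/4\le f\le1$ on $\mathbb R$ and
$$f(x)=1-x^2,\qquad c(x)=\tfrac54(1-x)\qquad\text{for }|x|\le0.8 .$$
For $\theta>0$ and a constant $\sigma>0$, consider
$$X_{j+1}=X_j+h\theta f(X_j)(1-p_j)+\sigma\sqrt h\,Z_{j+1}.$$
This is a truncated Bass model with $M=\gamma=1$ and $q_0=q_1=\theta$. Assumptions 2–4 hold with common constants when $\theta$ ranges over a compact subset of $(0,\infty)$. Write $J_\theta$ for the objective and $J^*_\theta$ for its minimum.

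**Theorem 3.** *There are $\sigma,r,\varepsilon>0$ and $N_1$ such that the following hold for all $N\ge N_1$.*

*(a) For $\theta=16$, the path $p\equiv1$ is a strict local minimizer, and hence stationary. Its optimality gap is at least $1/16$.*

*(b) Every algorithm that uses $n\ge1$ simulations with prices in $I$ and outputs $\hat p\in\mathcal C$ satisfies*
$$\sup_{\theta\in[r,17]}\big(E_\theta J_\theta(\hat p)-J_\theta^*\big)\ge\varepsilon n^{-1/2}.$$
*This holds even if it observes whole trajectories and knows everything except $\theta$.*

*Proof.* Put $w_j=\theta(1-p_j)\in[0,\theta/2]$. The law of the state depends on $(\theta,p)$ only through $w$. Moreover, $J_\theta(p)=\Phi(w)+\Psi(w)/\theta$, where
$$\Phi(w)=h\sum_jw_jE\big[(c(X_j)-1)f(X_j)\big],\qquad\Psi(w)=h\sum_jw_j^2Ef(X_j).$$
Note that $\|w\|^2/4\le\Psi(w)\le\|w\|^2$.

(a) The function $(c-1)f$ is Lipschitz and equals $1/4$ at zero. Also $E|X_j|\le\|w\|+\sigma$. So there is $r\in(0,1)$ such that, whenever $\sigma\le r$,
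$$J_\theta(p)\ge\tfrac18h\sum_jw_j>0\qquad\text{if }0<\|w\|\le r. \tag{14}$$
Since $w=0$ has cost zero, $p\equiv1$ is a strict local minimizer.

For $w\equiv1$, the state converges to $\tanh t$ as $\sigma,h\to0$. Since $\tanh1<0.8$,
$$\Phi(\mathbf 1)\to\int_0^{\tanh1}(c(x)-1)\,dx=\tfrac14\tanh1-\tfrac58\tanh^21<-\tfrac16 .$$
Fix $\sigma\in(0,r]$ and $N_1$ such that $\Phi(\mathbf 1)\le-1/8$ for all $N\ge N_1$. Then $J_{16}^*\le-1/8+1/16=-1/16$.

(b) The function $\theta\mapsto J_\theta^*$ is continuous and nonpositive. By (14), it vanishes for $\theta\le2r$. Let $\theta_0\in[2r,16)$ be its largest zero in $(0,16]$.

For $\theta\in(\theta_0,16]$, every minimizer has negative cost, so it has $\|w\|>r$ by (14). Letting $\theta\downarrow\theta_0$ along a subsequence gives a vector $w^*$, feasible at $\theta_0$, with
$$\|w^*\|\ge r,\qquad\Phi(w^*)+\Psi(w^*)/\theta_0=0.$$
Let $0<\Delta\le r$ and $\theta_\pm=\theta_0\pm\Delta\in[r,17]$. The vector $w^*$ is feasible at $\theta_+$, so
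$$J^*_{\theta_+}+J^*_{\theta_-}\le\Psi(w^*)\Big(\frac1{\theta_+}-\frac1{\theta_0}\Big)\le-\varepsilon_1\Delta,\qquad\varepsilon_1=\frac{r^2}{4\cdot17^2}.$$

The proof of (5) applies to $\Phi$ and $\Psi$, with controls $w_j\in[0,9]$ and drift $w_jf$. Hence $|\partial_\theta^2J_\theta(p)|\le C$ on $[r,17]$, uniformly in $p$ and $N$. Since $J_{\theta_0}\ge0$ on $\mathcal C$, we get $J_{\theta_+}(p)+J_{\theta_-}(p)\ge-C\Delta^2$. Thus, for $\Delta$ below a constant independent of $N$,
$$\big(J_{\theta_+}(p)-J_{\theta_+}^*\big)+\big(J_{\theta_-}(p)-J^*_{\theta_-}\big)\ge\varepsilon_1\Delta/2\qquad\text{for all }p\in\mathcal C. \tag{15}$$

We finish with Le Cam's two-point argument (see Tsybakov, 2009). Each observed transition is conditionally Gaussian with variance $\sigma^2h$. Its means under $\theta_+$ and $\theta_-$ differ by at most $C\Delta h$. By the chain rule, the Kullback–Leibler divergence between the two laws of all $nN$ transitions is at most $Cn\Delta^2/\sigma^2$.

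Take $\Delta=\varepsilon_2n^{-1/2}$ with $\varepsilon_2$ small. Pinsker's inequality bounds the total variation distance between the two laws by $1/2$. Both terms in (15) are nonnegative. Integrating (15) against the minimum of the two laws shows that the two expected gaps sum to at least $\varepsilon_1\Delta/4$. □

Theorems 2(c) and 3(b) identify the minimax gap over this family as $n^{-1/2}$, up to logarithmic factors, uniformly in $N\ge N_1$. The same holds for any larger class that satisfies Assumptions 2–4 with common constants.

## 7. Conclusions and future work

We replaced convergence near stationary price paths by convergence to globally optimal ones. For smooth bounded models with price-sensitive demand, an expected gap of $\epsilon$ needs only $\epsilon^{-2-o(1)}$ simulations, however finely the horizon is divided. The exponent 2 is optimal.

The guarantee is for a new algorithm, and optimality is among price paths fixed in advance, as in the original formulation. The constants and the rank $K$ may grow quickly with the length of the horizon and with $1/\mu$, and we have not tested the method numerically. It remains open which power of $\log n$ is necessary, and what rate is possible without Assumption 3.

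## Appendix: Nonnegative demand implies Assumption 3

**Proposition A1.** *In (1), let $f$, $\sigma$ and all their derivatives be bounded, and let $f(x_0)>0$. Suppose that $f(X(t))\ge0$ almost surely, for every $t\le1$ and every piecewise constant price path with values in $[A,B]$. Then the Euler–Milstein scheme satisfies Assumption 3.*

*Proof.* Fix a price path, and let $x(t)$ solve (1) with $\sigma=0$. Let $a$ bound $|f'(x)(1-\gamma p)|$ for all $x$ and all $p\in[A,B]$. Since $|\frac d{dt}f(x(t))|\le a|f(x(t))|$,
$$f(x(t))\ge2\varepsilon:=e^{-a}f(x_0).$$

Put $Y(t)=e^{-at}(X(t)-x(t))$. Choose $r>0$, independent of the price path, so that $|Y(t)|\le r$ implies $f(X(t))\ge\varepsilon$. Let $\phi(y)=(r^2-y^2)_+^3$, which is $C^2$.

By the choice of $a$, the drift of $Y$ is zero or has the sign opposite to $Y$. Its product with $\phi'(Y)$ is therefore nonnegative. Also
$$\phi''(y)=6(r^2-y^2)_+(5y^2-r^2)$$
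is negative only when $y^2<r^2/5$, so $\phi''\ge-C\phi$. Itô's formula gives $E\phi(Y(t))\ge e^{-Ct}\phi(0)$. Hence $P(|Y(t)|\le r)\ge e^{-C}$. Since $f(X(t))\ge0$, it follows that $Ef(X(t))\ge\varepsilon e^{-C}$.

The standard mean-square estimate for the Euler scheme (Kloeden and Platen, 1992, Section 10.2) gives $E|X_j-X(jh)|^2\le Ch$. It is uniform in the price vector, because the price is constant on each step and the coefficients have common Lipschitz bounds. The Milstein correction adds only a martingale of variance $O(h)$ to that estimate. For all large $N$, therefore,
$$E\,\ell_2(X_j)=\gamma Ef(X_j)\ge\tfrac12\gamma\varepsilon e^{-C}.\qquad\square$$

The nonnegativity hypothesis holds whenever $f\ge0$ on $\mathbb R$. It also holds for the Bass polynomial at any noise level, provided that $\sigma$ is smooth, $\sigma(0)=\sigma(M)=0$, $\gamma B\le1$ and $0\le x_0<M$. In that case the comparison theorem for scalar SDEs keeps $X(t)$ in $[0,M]$. The coefficients and a smooth cost $c$ can then be cut off outside $[0,M]$ without changing the continuous-time problem, and Theorem 2(b) applies to the resulting scheme.
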